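# NECESSARY OPTIMALITY CONDITIONS FOR CONTROL OF VARIATIONAL INEQUALITIES WITHOUT STRONG MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye proved a coderivative multiplier rule for the control of strongly monotone variational inequalities. We prove the same rule under a weaker inequality, conditional coercivity, which allows semicoercive and nonmonotone operators. The spaces are Asplund, the operator is strictly differentiable, and the convex set lies in a translate of a reflexive subspace. Conditional coercivity on a subspace of finite codimension gives a Fritz John rule. We also prove converses when the state space is reflexive and the operator does not vanish at the reference point. The Fritz John rule then holds for all closed convex sets and Lipschitz costs only under our condition. The same is true of the normal rule if, for instance, the state derivative is monotone up to a compact operator or the control derivative is compact.

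## 1.1 INTRODUCTION

Ye (1999) extended Lions' problem of controlling a coercive elliptic variational inequality to the problem

$$
\text{(OCVI)}\qquad \min J(y,u)\quad\text{s.t.}\quad y\in K,\ \ u\in U_{ad},\ \ \langle F(y,u),y'-y\rangle\ge0\quad\forall y'\in K .
$$

She obtained a multiplier rule when $F$ is locally strongly monotone in $y$ and $U_{ad}$ has interior points relative to a closed subspace of finite codimension. We ask which property of $F$ the rule actually requires.

All spaces are real and products carry the sum norm. We write $x=(y,u)$, fix $\bar x=(\bar y,\bar u)$ with $\bar u\in U_{ad}$, and use the following assumptions.

**(H1)** $V$ and $U$ are Asplund spaces, $K\subset V$ and $U_{ad}\subset U$ are closed and convex, and the closed linear span $W$ of $K-K$ is reflexive.

**(H2)** $J$ is Lipschitz with constant $L$ on a neighborhood of $\bar x$ in $V\times U$.

**(H3)** $F$ maps a neighborhood of $\bar x$ in $V\times U$ into $V^*$ and is strictly differentiable at $\bar x$.

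Put $\bar F=F(\bar x)$ and $F'(\bar x)(y,u)=Ay+Bu$. A *multiplier* is a pair $(\lambda,\eta)\in[0,\infty)\times V$ such that

$$
0\in\lambda\,\partial J(\bar x)+(A^*\eta,B^*\eta)+D^*N_K(\bar y,-\bar F)(\eta)\times N(\bar u;U_{ad}). \tag{1.1}
$$

Here $\partial$ is the limiting subdifferential, $N_K$ is the normal cone map of $K$, and $D^*$ is the Mordukhovich coderivative (see §1.2). Ye's conclusion is that a multiplier with $\lambda=1$ exists.

Define two nonnegative, continuous, sublinear functions on $V$ by

$$
\sigma(\eta)=\sup\{\langle B(\bar u-u),\eta\rangle: u\in U_{ad},\ \|u-\bar u\|\le1\},\qquad p(\eta)=|\langle\bar F,\eta\rangle|+\sigma(\eta).
$$

Thus $p(\eta)=0$ exactly when $\langle\bar F,\eta\rangle=0$ and $-B^*\eta\in N(\bar u;U_{ad})$. We say that *conditional coercivity* holds on a closed subspace $Y\subset V$ if there are $\mu>0$ and $\rho\ge0$ with

$$
\langle A\eta,\eta\rangle+\rho\,p(\eta)\|\eta\|\ge\mu\|\eta\|^2\qquad\forall\eta\in Y. \tag{C}
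$$

Our first result makes no monotonicity assumption. The state need not be determined by the control.

**Theorem 1** *Assume (H1)–(H3), and let $\bar x$ be a local solution of (OCVI).*

*(a) If (C) holds on $W$, there is a multiplier $(1,\eta)$ with $\eta\in W$, $\langle\bar F,\eta\rangle=0$ and $\|\eta\|\le(1+\rho)L/\mu$.*

*(b) If (C) holds on a closed subspace of finite codimension in $W$, there is a multiplier $(\lambda,\eta)\neq(0,0)$.*

Strong monotonicity implies both that $W$ is reflexive and that (C) holds on $W$ with $\rho=0$ (Remark 1). Hence part (a) contains Ye's theorem.

The second result shows that, when $\bar F\ne0$, these conditions are the weakest ones that work for all $K$ and $J$. One part of it uses the following assumption.

**(S)** At least one of the following holds: $A$ is the sum of a monotone and a compact linear operator; $B$ is compact; $N(\bar u;U_{ad})$ is a linear subspace.

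With $F$, $U_{ad}$ and $\bar x$ fixed, call $(K,J)$ *admissible* if $K\subset V$ is closed and convex, $J$ is Lipschitz near $\bar x$, and $\bar x$ is a local solution of (OCVI).

**Theorem 2** *Let $V$ be reflexive, $U$ Asplund, and $U_{ad}$ closed and convex. Assume (H3) and $\bar F\ne0$.*

*(a) Every admissible pair has a nonzero multiplier if and only if (C) holds on a closed subspace of finite codimension in $V$.*

*(b) Assume (S). Every admissible pair has a multiplier with $\lambda=1$ if and only if (C) holds on $V$.*

*(c) Let $F$ be continuously differentiable near $\bar x$; (S) is not assumed. Then (C) holds on $V$ if and only if there are $c>0$ and a neighborhood $O$ of $\bar x$ with the following property. Whenever $x\in O$ solves (OCVI) locally for a closed convex $K$ and a cost $J$ with Lipschitz constant $L$ near $x$, there is a multiplier $(1,\eta)$ at $x$ with $\|\eta\|\le cL$.*

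Here are two cases of Theorem 1 in which $F$ is not strongly monotone on $V$. In both, $\mathcal O$ is a bounded connected Lipschitz domain and $K$ is any closed convex set.

**Example 1** Let $V=H^1(\mathcal O)$, $\langle Ay,\eta\rangle=\int\nabla y\cdot\nabla\eta$ and $F=Ay+Bu-f$ with $f\in V^*$, as in a scalar Signorini problem without Dirichlet boundary. By Poincaré's inequality and Proposition 3(iii), (C) holds on $V$ exactly when $p(1)>0$ and $p(-1)>0$. This means that the total load $\langle Bu-f,1\rangle$ is nonzero at $\bar u$ or takes both signs on $U_{ad}$.

**Example 2** Let $V=H_0^1(\mathcal O)$, $U=L^2(\mathcal O)$, $U_{ad}=\{u:u_a\le u\le u_b\}$ and $F=-\Delta y-\kappa y-u-f$, with $\kappa$ above the first Dirichlet eigenvalue. Then $A$ is coercive on the orthogonal complement of finitely many eigenfunctions, so Theorem 1(b) always applies. If $p(\eta)=0$, then $\eta$ vanishes a.e. outside $S=\{\bar u=u_a\}\cup\{\bar u=u_b\}$. By the Hölder and Sobolev inequalities and Proposition 3(iii), Theorem 1(a) applies whenever the measure of $S$ is below a positive number depending only on $\kappa$ and $\mathcal O$.

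Earlier work falls into two groups. Outrata, Jarušek and Stará (2011), Hintermüller, Mordukhovich and Surowiec (2014) and Wachsmuth (2016) treat control constraints for strongly monotone or coercive operators. They also study explicit forms of the multipliers for particular sets $K$, which we do not do here. Ye and Ye (1997), Mordukhovich (2006, §5.2) and Adam, Henrion and Outrata (2018) allow general operators. They assume calmness, absence of abnormal multipliers (with normal compactness in infinite dimensions), or surjectivity of $B$.

Calmness and absence of abnormal multipliers must be checked on the graph of $N_K$, and for a particular $K$ they can hold when (C) fails. Condition (C) on $V$ involves only $F(\bar x)$, $F'(\bar x)$ and $U_{ad}-\bar u$. It holds for every $A$ if $B$ is onto and $\bar u$ is interior to $U_{ad}$, so the surjective and the strongly monotone cases are its two extremes. To our knowledge, Theorem 1 under (C) and the converses in Theorem 2 are new.

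Two underlying ideas are classical. Characterizing a qualification by quantifying over all costs goes back to Gould and Tolle (1971). Positivity of $A$ on the kernel of $\bar F$ occurs in tests for pseudomonotonicity; see Karamardian, Schaible and Crouzeix (1993).

The tools are collected in §1.2. Theorem 1 is proved in §1.3 and Theorem 2 in §1.4.

## 1.2 PRELIMINARIES

The definitions and standard facts below can be found in Mordukhovich (2006, Chapters 1–3).

**Definition 1** Let $\Omega$ be a subset of a Banach space $X$, $x\in\Omega$ and $\varepsilon\ge0$. Set

$$
\hat N_\varepsilon(x;\Omega)=\Big\{x^*\in X^*:\limsup_{x'\to x,\ x'\in\Omega}\frac{\langle x^*,x'-x\rangle}{\|x'-x\|}\le\varepsilon\Big\}.
$$

The Fréchet normal cone is $\hat N=\hat N_0$. The limiting normal cone $N(x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(x_k;\Omega)$ with $x_k\to x$ in $\Omega$ and $\varepsilon_k\to0$.

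**Definition 2** The Fréchet subdifferential $\hat\partial f(x)$ is the set of $x^*$ with $(x^*,-1)\in\hat N((x,f(x));\operatorname{epi}f)$. Replacing $\hat N$ by $N$ gives the limiting subdifferential $\partial f(x)$.

**Definition 3** Let $N_K(y)=N(y;K)$ for $y\in K$, and $N_K(y)=\emptyset$ otherwise. For $v\in N_K(y)$ and $\eta\in V\subset V^{**}$,

$$
D^*N_K(y,v)(\eta)=\{\xi\in V^*:(\xi,-\eta)\in N((y,v);\operatorname{gph}N_K)\}.
$$

For convex sets and functions, these cones and subdifferentials are those of convex analysis. Reflexive spaces and finite products of Asplund spaces are Asplund. In an Asplund space one may take $\varepsilon_k=0$ for closed sets, and bounded sequences in the dual have weak\* convergent subsequences. If $f$ is Lipschitz near a point $x$ of such a space, then $\partial f(x)$ is nonempty and consists of the weak\* limits of Fréchet subgradients at points $x_k\to x$.

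Strict differentiability of $F$ at $\bar x$ means that the Lipschitz constant of $F-F'(\bar x)$ on the ball of radius $r$ about $\bar x$ tends to $0$ with $r$.

**Proposition 1** [Fabian's fuzzy sum rule; Mordukhovich (2006), Theorem 2.33, applied inductively] *Let $X$ be Asplund and let $f_1+\dots+f_n$ have a finite local minimum at $x$. Suppose $f_n$ is lower semicontinuous and the other $f_i$ are Lipschitz near $x$. For each $\delta>0$ there are $x_i$ within $\delta$ of $x$, with $f_i(x_i)$ finite, and $x_i^*\in\hat\partial f_i(x_i)$ such that $\|x_1^*+\dots+x_n^*\|\le\delta$.*

Since $V^*$ need not be Asplund, we work with the closed set

$$
G=\{(y,z)\in K\times W^*:\langle z,y'-y\rangle\le0\ \ \forall y'\in K\}\subset V\times W^* .
$$

Note that $v\in N_K(y)$ if and only if $(y,v|_W)\in G$. The inequality in the next proposition adapts the resolvent argument of Poliquin and Rockafellar (1998).

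**Proposition 2** *Assume (H1). If $\xi\in V^*$, $\eta\in W$ and $(\xi,-\eta)\in\hat N((y,z);G)$, then $\langle z,\eta\rangle=0$ and $\langle\xi,\eta\rangle\ge0$.*

**Proof.** The equality holds because $(y,(1+t)z)\in G$ for $|t|<1$.

For $t>0$, reflexivity gives a minimizer $a_t$ of

$$
a\mapsto\tfrac12\|a+\eta\|^2-\langle\xi,a\rangle-t^{-1}\langle z,a\rangle
$$

over $(K-y)/t\subset W$. Since $\langle z,a_t\rangle\le0$, comparison with $a=0$ bounds $a_t$ independently of $t$. By the optimality condition there is a subgradient $j_t\in W^*$ of $\frac12\|\cdot\|^2$ at $a_t+\eta$ such that

$$
(y+ta_t,\ z+tb_t)\in G,\qquad b_t:=\xi|_W-j_t .
$$

We have $\|j_t\|=\|a_t+\eta\|$, so $b_t$ is bounded. Monotonicity of $G$ gives $\langle b_t,a_t\rangle\ge0$. Therefore

$$
0\le\langle j_t,a_t+\eta\rangle\le\langle\xi,\eta\rangle+\big(\langle\xi,a_t\rangle-\langle b_t,\eta\rangle\big).
$$

By Definition 1 the bracket has nonpositive upper limit as $t\downarrow0$. ∎

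**Proposition 3** *Let $Z$ be a closed subspace of $V$.*

*(i) If (C) fails on $Z$, then for every $\varepsilon>0$ there is a unit vector $\eta\in Z$ with $\langle A\eta,\eta\rangle\le\varepsilon$ and $p(\eta)\le\varepsilon$.*

*(ii) Suppose (C) holds on a closed subspace of finite codimension in $Z$. If $\zeta_k\rightharpoonup0$ in $Z$ and $\sigma(\zeta_k)\to0$, then $\liminf\big(\langle A\zeta_k,\zeta_k\rangle-\mu\|\zeta_k\|^2\big)\ge0$.*

*(iii) Let $V$ be reflexive and assume (S). Then (C) holds on $V$ if and only if it holds on a closed subspace of finite codimension and*

$$
\langle A\eta,\eta\rangle>0\quad\text{whenever }\eta\ne0\text{ and }p(\eta)=0. \tag{1.2}
$$

**Proof.** (i) Take a unit vector violating (C) with $\mu=\varepsilon$ and $\rho=(\|A\|+\varepsilon)/\varepsilon$.

(ii) Let $\Pi$ be a bounded projection of $Z$ onto the subspace. As $I-\Pi$ has finite rank, $\|\zeta_k-\Pi\zeta_k\|\to0$. Also $p(\zeta_k)\to0$. Now apply (C) to $\Pi\zeta_k$.

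(iii) The two conditions are clearly necessary. Suppose that they hold and that (C) fails on $V$. By (i) and reflexivity there are unit vectors $\eta_k\rightharpoonup\eta$ with $\limsup\langle A\eta_k,\eta_k\rangle\le0$ and $p(\eta_k)\to0$. Weak lower semicontinuity gives $p(\eta)=0$, and (ii) gives $\eta\neq0$. With $\zeta_k=\eta_k-\eta$,

$$
\langle A\eta_k,\eta_k\rangle=\langle A\eta,\eta\rangle+\langle A\zeta_k,\zeta_k\rangle+o(1).
$$

To contradict (1.2) it suffices to show that $\liminf\langle A\zeta_k,\zeta_k\rangle\ge0$. This is immediate if $A$ is monotone plus compact. If $B$ is compact, then $\sigma(\zeta_k)\le\|B^*\zeta_k\|\to0$. If $N(\bar u;U_{ad})$ is a subspace, then $\sigma(\eta)=0$ implies $\sigma(-\eta)=0$, so $\sigma(\zeta_k)\le\sigma(\eta_k)\to0$. In both of these cases (ii) applies. ∎

**Remark 1** Assume (H3), let $\bar y\in K$, and let $F(\cdot,\bar u)$ be strongly monotone with modulus $\mu$ on $K$ near $\bar y$. For $y_1,y_2\in K$, apply this to the points $\bar y+t(y_i-\bar y)$, divide by $t^2$ and let $t\downarrow0$. We obtain $\langle Ad,d\rangle\ge\mu\|d\|^2$ for $d=y_1-y_2$. The multiples of such $d$ form a dense subspace of $W$, so (C) holds on $W$ with $\rho=0$. The symmetric part of $A$ then defines an equivalent Hilbert norm on $W$, and $W$ is reflexive.

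## 1.3 PROOF OF THE NECESSARY OPTIMALITY CONDITIONS

We first construct approximate multipliers without using (C). The penalization is the usual one based on Ekeland's principle; see Li and Yong (1995), where a finite codimension condition also serves to keep the limit multiplier nonzero.

**Proof of Theorem 1.** *Step 1: approximate multipliers.* Write $\chi=(y,u,z)$ for points of the Asplund space $X=V\times U\times W^*$. Put $\bar z=-\bar F|_W$, $\bar\chi=(\bar y,\bar u,\bar z)$ and

$$
\Omega=\{\chi:(y,z)\in G,\ u\in U_{ad}\},\qquad H(\chi)=F(y,u)|_W+z,\qquad T\chi=(Ay+Bu)|_W+z .
$$

If $\chi\in\Omega$ and $H(\chi)=0$, then $(y,u)$ is feasible.

Let $\varepsilon>0$ be small and let $\mathbb B$ be the closed ball of radius $3\varepsilon$ about $\bar\chi$. On $\mathbb B$ the map $H-T$ has a Lipschitz constant $\theta_\varepsilon$ that tends to $0$ with $\varepsilon$. Set

$$
\alpha(\chi)=\max\{J(y,u)-J(\bar x)+\varepsilon^2,\,0\},\qquad f=(\alpha^2+\|H\|^2)^{1/2}.
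$$

Then $f(\bar\chi)=\varepsilon^2$, and $f>0$ on $\Omega\cap\mathbb B$ by local optimality. Ekeland's principle gives $\chi_\varepsilon\in\Omega$ with $\|\chi_\varepsilon-\bar\chi\|\le\varepsilon$ that minimizes $f+\varepsilon\|\cdot-\chi_\varepsilon\|$ on $\Omega\cap\mathbb B$.

Let $m=f(\chi_\varepsilon)>0$. We have $f\le(f^2+m^2)/(2m)$, with equality at $\chi_\varepsilon$. Hence $\chi_\varepsilon$ is a local minimizer on $X$ of

$$
\frac{\alpha^2}{2m}+\frac{\|H\|^2}{2m}+\varepsilon\|\cdot-\chi_\varepsilon\|+\psi_\Omega ,
$$

where $\psi_\Omega$ is the indicator function. Proposition 1 gives Fréchet subgradients of the four terms, at points $\chi^1,\dots,\chi^4$ within $\varepsilon$ of $\chi_\varepsilon$, whose sum has norm at most $\varepsilon$. We take these points so close to $\chi_\varepsilon$ that

$$
\lambda:=\alpha(\chi^1)/m,\qquad\beta:=\|H(\chi^2)\|/m
$$

satisfy $|\lambda^2+\beta^2-1|\le\varepsilon$. The four subgradients have the following form.

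1. If $\lambda>0$, the first is $\lambda(g,h,0)$ with $(g,h)\in\hat\partial J(y^1,u^1)$. If $\lambda=0$, the first term has derivative zero at $\chi^1$, and we put $(g,h)=0$. In both cases $\|g\|,\|h\|\le L$.

2. Let $q=\|\cdot\|^2/(2m)$ on $W^*$. The second subgradient $\chi^*$ satisfies
$$\langle\chi^*,d\rangle\le q'(H(\chi^2);Td)+\beta\theta_\varepsilon\|d\|\qquad\forall d\in X.$$
By the convex sum and chain rules, $\chi^*$ lies within $\beta\theta_\varepsilon$ of $T^*\eta'=(A^*\eta',B^*\eta',\eta')$ for some $\eta'\in\partial q(H(\chi^2))\subset W$. Here $\|\eta'\|=\beta$.

3. The third has norm at most $\varepsilon$.

4. The fourth is $(\xi,\nu,-\eta)$ with $(\xi,-\eta)\in\hat N((y^4,z^4);G)$ and $\nu\in N(u^4;U_{ad})$.

The last component of the sum gives $\|\eta-\eta'\|\le2\varepsilon+\beta\theta_\varepsilon$. Letting $\varepsilon\to0$ along a sequence, we obtain $(y_k,u_k,z_k)\to\bar\chi$ in $\Omega$ and

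$$
(\xi_k,-\eta_k)\in\hat N((y_k,z_k);G),\qquad\nu_k\in N(u_k;U_{ad}),\qquad\lambda_k^2+\|\eta_k\|^2\to1, \tag{1.3}
$$

$$
\|\lambda_kg_k+A^*\eta_k+\xi_k\|\to0,\qquad\|\lambda_kh_k+B^*\eta_k+\nu_k\|\to0. \tag{1.4}
$$

*Step 2: passage to the limit.* All these sequences are bounded. From now on the letters without index denote limits along a subsequence: $\lambda_k\to\lambda$, $\|\eta_k\|\to\beta$, $\eta_k\rightharpoonup\eta$ in $W$, and $(g_k,h_k,\xi_k,\nu_k)\to(g,h,\xi,\nu)$ weak\*. Then $\lambda^2+\beta^2=1$ and $\lambda(g,h)\in\lambda\,\partial J(\bar x)$. Convexity of $U_{ad}$ gives $\nu\in N(\bar u;U_{ad})$.

By the Hahn–Banach theorem there are $v_k\in V^*$ with $v_k|_W=z_k$ and $\|v_k+\bar F\|=\|z_k-\bar z\|\to0$. Then $v_k\in N_K(y_k)$. The nonexpansive linear map $(y,v)\mapsto(y,v|_W)$ sends $\operatorname{gph}N_K$ into $G$, so (1.3) implies

$$
(\xi_k,-\eta_k)\in\hat N((y_k,v_k);\operatorname{gph}N_K).
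$$

Thus $\xi\in D^*N_K(\bar y,-\bar F)(\eta)$, and by (1.4) the pair $(\lambda,\eta)$ is a multiplier.

*Step 3: estimates.* Proposition 2 gives $\langle z_k,\eta_k\rangle=0$, whence $\langle\bar F,\eta_k\rangle\to0$ and $\langle\bar F,\eta\rangle=0$. It also gives $\langle\xi_k,\eta_k\rangle\ge0$. Testing the first relation in (1.4) with $\eta_k$ therefore yields

$$
\limsup\,\langle A\eta_k,\eta_k\rangle\le\lambda L\beta. \tag{1.5}
$$

For $u\in U_{ad}$ with $\|u-\bar u\|\le1$, the second relation gives, uniformly in $u$,

$$
\langle B(\bar u-u),\eta_k\rangle=\langle\lambda_kh_k+\nu_k,u-\bar u\rangle+o(1)\le\lambda_kL+\langle\nu_k,u_k-\bar u\rangle+o(1).
$$

Consequently

$$
\limsup p(\eta_k)\le\lambda L. \tag{1.6}
$$

In case (a), inserting (1.5) and (1.6) in (C) gives $\mu\beta^2\le(1+\rho)\lambda L\beta$. Since $\lambda^2+\beta^2=1$, we have $\lambda>0$ and $\|\eta\|\le\beta\le(1+\rho)\lambda L/\mu$. So $(1,\eta/\lambda)$ is the required multiplier.

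In case (b), suppose that $(\lambda,\eta)=(0,0)$. Then $\beta=1$, $\eta_k\rightharpoonup0$ and, by (1.6), $\sigma(\eta_k)\to0$. Proposition 3(ii) gives $\liminf\langle A\eta_k,\eta_k\rangle\ge\mu$, contrary to (1.5). ∎

## 1.4 PROOF OF THE CONVERSE

We work under the assumptions of Theorem 2 and translate so that $\bar x=0$. The counterexamples use sets whose curvature cancels the negative part of $A$.

Fix $e\in V$ with $\langle\bar F,e\rangle=1$ and let $Py=y-\langle\bar F,y\rangle e$. Given $\Lambda>0$, a *$\Lambda$-test set* is a set

$$
K=\{w+te:\ w\in E,\ t\ge\varphi(w)\},
$$

where

- $E$ is a closed subspace of $\ker\bar F$;
- $\varphi:E\to\mathbb R$ is convex and $C^1$, with $\varphi(0)=0$ and $\|\varphi'(w)\|\le\Lambda\|w\|$;
- $\varphi':E\to E^*$ is strictly differentiable at $0$, with derivative $Q$.

Such a set is closed and convex. Since $\varphi\ge0$, the point $x=0$ is feasible.

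**Proposition 4** *There are $r_0>0$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$, depending only on $F$, $e$ and $\Lambda$, such that every $\Lambda$-test set has the following properties.*

*(i) If $x=(y,u)$ is feasible and $0<\|x\|\le r_0$, then $w=Py\in E$ and*

$$
\|(Aw+Bu)|_E+\varphi'(w)\|\le\omega(\|x\|)\,\|x\|. \tag{1.7}
$$

*(ii) If $(\lambda,\eta)$ is a multiplier for $(K,J)$, then $\eta\in E$ and, for some $(g,h)\in\partial J(0)$,*

$$
\lambda\langle g,d\rangle+\langle Ad,\eta\rangle+\langle Qd,\eta\rangle=0\qquad\forall d\in E. \tag{1.8}
$$

**Proof.** Let $v\in V^*$ and $\tau=-\langle v,e\rangle>0$. Maximizing $v$ over $K$ shows that

$$
v\in N_K(y)\iff y=w+\varphi(w)e\ \text{ and }\ v|_E=\tau\varphi'(w)\ \text{ for some }w\in E. \tag{1.9}
$$

(i) Choose $r_0$ so that, for $\|x\|\le r_0$, the map $F$ is Lipschitz and $\tau=\langle F(x),e\rangle>0$. Applying (1.9) to $v=-F(x)$ and using $\bar F|_E=0$, we get

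$$
(Aw+Bu)|_E+\varphi'(w)=(1-\tau)\varphi'(w)-\varphi(w)(Ae)|_E-\big(F(x)-\bar F-Ay-Bu\big)|_E .
$$

The first two terms are $O(\|x\|^2)$, with constants depending only on $F$, $e$ and $\Lambda$. The last is $o(\|x\|)$ independently of $K$.

(ii) It suffices to show that $\xi\in D^*N_K(0,-\bar F)(\eta)$ implies $\eta\in E$ and $\langle\xi,d\rangle=\langle Qd,\eta\rangle$ for $d\in E$. Take $(y_k,v_k)\to(0,-\bar F)$ in $\operatorname{gph}N_K$ and Fréchet normals $(\xi_k,-\eta_k)\rightharpoonup(\xi,-\eta)$ at these points. Then $\tau_k=-\langle v_k,e\rangle\to1$ and $w_k=Py_k\to0$.

We stay in the graph if we multiply $v_k$ by a positive number, or add to it a functional vanishing on $E+\mathbb Re$. Hence $\langle v_k,\eta_k\rangle=0$ and $\eta_k\in E+\mathbb Re$. It follows that $\langle\bar F,\eta\rangle=0$, that $\eta\in E$, and that $P\eta_k\rightharpoonup\eta$ in $E$.

Fix $d\in E$ and a large $k$. For small $t>0$ let $q_t\in V^*$ be a norm preserving extension of $\varphi'(w_k+td)-\varphi'(w_k)$. By (1.9), the point

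$$
\big(w_k+td+\varphi(w_k+td)e,\ \ v_k+\tau_k\,q_t\circ P\big)
$$

belongs to $\operatorname{gph}N_K$. Its distance from $(y_k,v_k)$ is $O(t)$. Let $\theta_k\to0$ be Lipschitz constants of $\varphi'-Q$ near $w_k$. Definition 1 gives, as $t\downarrow0$,

$$
\langle\xi_k,d\rangle+\langle\varphi'(w_k),d\rangle\langle\xi_k,e\rangle\le\tau_k\langle Qd,P\eta_k\rangle+\tau_k\theta_k\|d\|\,\|P\eta_k\| .
$$

Letting $k\to\infty$ gives $\langle\xi,d\rangle\le\langle Qd,\eta\rangle$. Replacing $d$ by $-d$ gives equality. ∎

**Proof of Theorem 2(a).** Sufficiency follows from Theorem 1(b), after intersecting the subspace with $W$. Suppose now that (C) fails on every closed subspace of finite codimension.

*The set $K$.* Take $r_0$ and $\omega$ from Proposition 4 for $\Lambda=\|A\|+96$. Choose $r_1>r_2>\dots\to0$ with $r_1\le\min\{1,r_0\}$ and $\omega(r_j)\le4^{-j}$.

We use Mazur's construction of basic sequences (Lindenstrauss and Tzafriri (1977), §1.a). For a finite dimensional $Z\subset V$ and $\varepsilon>0$, there is a closed subspace $Y$ of finite codimension with $\|z\|\le(1+\varepsilon)\|z+y\|$ for all $z\in Z$ and $y\in Y$. Fix $\varepsilon_j>0$ with $\prod(1+\varepsilon_j)\le2$. For $j=0,1,\dots$, take such a subspace for $Z=\operatorname{span}\{b_i:i<j\}$ and $\varepsilon_j$. Intersect it with the kernels of $\bar F$ and of $Ab_i$ and $A^*b_i$ for $i<j$. By Proposition 3(i), the intersection contains a unit vector $b_j$ with

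$$
a_j:=\langle Ab_j,b_j\rangle\le2^{-j},\qquad\sigma(b_j)\le4^{-j}r_{j+1}.
$$

Then $\langle Ab_i,b_j\rangle=0$ for $i\ne j$, and $(b_j)$ is a Schauder basis, with constant at most $2$, of its closed span $E\subset\ker\bar F$. The coordinate functionals $c_j$ satisfy $\|c_j\|\le4$, and $c_j(w)\to0$ for each $w\in E$. Extend them to $V$ with the same norms.

With $a^+=\max\{a,0\}$, define a symmetric operator $M:E\to E^*$ by

$$
\langle Mw,w\rangle=\sum_{j\ge1}2^{-j}\big(c_0(w)+c_j(w)\big)^2+\sum_{j\ge0}a_j^+c_j(w)^2 .
$$

Then $\|M\|\le64+32$ and, for $j\ge1$,

$$
Mb_j=2^{-j}\ell_j|_E,\qquad\ell_j:=c_0+(1+2^ja_j^+)\,c_j .
$$

Since $0\le2^ja_j^+\le1$, the $\ell_j$ are uniformly bounded and $\ell_j(w)\to c_0(w)$ for $w\in E$.

Put $Qw=Mw-(Aw)|_E$, so that $\|Q\|\le\Lambda$. On finite combinations of the $b_j$, the operator $Q$ is symmetric and

$$
\langle Qw,w\rangle\ge\sum_j(a_j^+-a_j)\,c_j(w)^2\ge0 .
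$$

By continuity $Q$ is symmetric and nonnegative on $E$. Hence $\varphi(w)=\frac12\langle Qw,w\rangle$ defines a $\Lambda$-test set $K$.

*The cost $J$.* Define the convex Lipschitz function

$$
J(x)=\sup_{j\ge1}\big\{-\ell_j(Py)+2^{-j}(3\|x\|-r_{j+1})\big\},
$$

and note that $J(0)=0$. Suprema of this kind were used by Borwein and Fabian (1993) to separate Gâteaux from Fréchet differentiability.

Let $x$ be feasible with $r_{j+1}<\|x\|\le r_j$ for some $j\ge1$. Testing (1.7) with $b_j$ gives

$$
2^{-j}\ell_j(Py)\le\omega(r_j)\|x\|-\langle Bu,b_j\rangle\le4^{-j}\|x\|+\sigma(b_j)\le2\cdot4^{-j}\|x\| .
$$

So $J(x)\ge2^{-j}(\|x\|-r_{j+1})>0$, and $(K,J)$ is admissible.

*There is no nonzero multiplier.* For $d\in E$ and $t>0$,

$$
\frac{J(td,0)}t=\sup_{j\ge1}\Big\{-\ell_j(d)+3\cdot2^{-j}\|d\|-\frac{2^{-j}r_{j+1}}t\Big\}.
$$

The sum of the first two terms tends to $-c_0(d)$ as $j\to\infty$. The third term is negative, tends to $0$ as $j\to\infty$, and tends to $-\infty$ for fixed $j$ as $t\downarrow0$. Hence the supremum tends to $-c_0(d)$ as $t\downarrow0$. Every $(g,h)\in\partial J(0)$ therefore satisfies $g=-c_0$ on $E$.

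For a multiplier $(\lambda,\eta)$, (1.8) now reads $\langle Md,\eta\rangle=\lambda c_0(d)$ for all $d\in E$, with $\eta\in E$. Taking $d=b_j$ gives $\ell_j(\eta)=0$ for all $j\ge1$. Letting $j\to\infty$ gives $c_0(\eta)=0$, and then $c_j(\eta)=0$ for all $j$. Thus $\eta=0$, and $d=b_0$ gives $\lambda=0$. ∎

**Proof of Theorem 2(b).** Sufficiency is Theorem 1(a). Suppose that (C) fails on $V$. By part (a) we may assume that it holds on a closed subspace of finite codimension. Proposition 3(iii) then gives a unit vector $b$ with

$$
a:=\langle Ab,b\rangle\le0,\qquad\langle\bar F,b\rangle=0,\qquad\langle Bu,b\rangle\ge0\quad\forall u\in U_{ad}.
$$

Take $\omega$ from Proposition 4 for $\Lambda=|a|+1$. Let $E=\mathbb Rb$ and

$$
\gamma(s)=\int_0^{s^+}\min\{1,5\omega(4t)\}\,dt,\qquad\varphi(sb)=-\tfrac12as^2+\int_0^s\gamma(t)\,dt .
$$

The function $\gamma$ is nondecreasing, $1$-Lipschitz, and strictly differentiable at $0$ with derivative $0$. So $\varphi$ defines a $\Lambda$-test set $K$, with $\langle Qb,b\rangle=-a$.

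Let $x\neq0$ be feasible and small, and write $Py=sb$. Then $s$ is small, and (1.7) gives $\gamma(s)\le\omega(\|x\|)\|x\|$. If $s\ge\|x\|/2$, it follows that $\gamma(s)\le2s\,\omega(2s)$. But integration over $[s/2,s]$ gives $\gamma(s)\ge\frac52s\,\omega(2s)$, a contradiction. Hence $s<\|x\|/2$.

Choose $b^*\in V^*$ with $\langle b^*,b\rangle=1$ and put

$$
J(x)=\tfrac12\|x\|-\langle b^*,Py\rangle .
$$

We have just shown that $(K,J)$ is admissible. Every $(g,h)\in\partial J(0)$ satisfies $\langle g,b\rangle\le J(b,0)=-\frac12$. Since $\langle Ab,b\rangle+\langle Qb,b\rangle=0$, equation (1.8) with $d=b$ reduces to $\lambda\langle g,b\rangle=0$. So every multiplier has $\lambda=0$. ∎

**Proof of Theorem 2(c).** Let $A_x$, $B_x$ and $\sigma_x$ be the data at a point $x=(y,u)$ near $0$ with $u\in U_{ad}$ and $\|u\|\le1$. If $u'\in U_{ad}$ and $\|u'\|\le1$, then $(u+u')/2$ is allowed in the supremum defining $\sigma_x$. Therefore

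$$
\sigma(\eta)\le2\sigma_x(\eta)+\big(\|B\|\,\|u\|+2\|B-B_x\|\big)\|\eta\| .
$$

If (C) holds on $V$, it thus holds at all such $x$ close enough to $0$, with constants $\mu/2$ and $2\rho$. Theorem 1(a) gives the stated property with $c=2(1+2\rho)/\mu$.

Conversely, suppose that (C) fails on $V$. Take unit vectors $\eta_k$ with $\limsup\langle A\eta_k,\eta_k\rangle\le0$ and $p(\eta_k)\to0$. The function $u\mapsto\langle Bu,\eta_k\rangle$ has infimum $-\sigma(\eta_k)$ on $\{u\in U_{ad}:\|u\|\le1\}$. For large $k$, Ekeland's principle and the convex sum rule give $u_k\to0$ in $U_{ad}$ and $\nu_k\in N(u_k;U_{ad})$ with $\|B^*\eta_k+\nu_k\|\to0$.

Let $x_k=(0,u_k)$, and let $F_k$, $A_k$, $B_k$ be the value and partial derivatives of $F$ at $x_k$. Set

$$
e_k=\frac{e}{\langle F_k,e\rangle},\qquad P_ky=y-\langle F_k,y\rangle e_k,\qquad b_k=\frac{P_k\eta_k}{\|P_k\eta_k\|}.
$$

Then $\langle F_k,b_k\rangle=0$ and $\|b_k-\eta_k\|\to0$. With $a_k=\langle A_kb_k,b_k\rangle$, we have

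$$
\delta_k:=a_k^++2/k\to0,\qquad h_k:=B_k^*b_k+\nu_k\to0\ \text{ in norm}.
$$

Apply Proposition 4 at $x_k$, with $e_k$ in place of $e$, to the test set $K_k$ given by $E=\mathbb Rb_k$ and $\varphi(sb_k)=\frac12(\delta_k-a_k)s^2$. Let $x$ be feasible and close enough to $x_k$, with $P_ky=sb_k$. By (1.7) and $\langle\nu_k,u-u_k\rangle\le0$,

$$
\delta_ks+\langle h_k,u-u_k\rangle\le\|x-x_k\|/k .
$$

Choose $b_k^*\in V^*$ with $\|b_k^*\|=\langle b_k^*,b_k\rangle=1$. Then $x_k$ is a local solution for $K_k$ and the convex cost

$$
J_k(x)=\|x-x_k\|/k-\delta_k\langle b_k^*,P_ky\rangle-\langle h_k,u-u_k\rangle,
$$

whose Lipschitz constant $L_k$ tends to $0$.

Every $(g,h)\in\partial J_k(x_k)$ satisfies $\langle g,b_k\rangle\le1/k-\delta_k\le-\delta_k/2$. By (1.8), a multiplier $(1,\eta)$ at $x_k$ has $\eta=tb_k$ with $\langle g,b_k\rangle+\delta_kt=0$. Hence $\|\eta\|\ge\frac12$. Since $x_k\to0$ and $L_k\to0$, no $c$ and $O$ have the stated property. ∎

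**Remark 2** Suppose that $B$ is compact and that (C) holds on a closed subspace of finite codimension. On a smaller such subspace we have $\langle\bar F,\eta\rangle=0$ and $\rho\|B^*\eta\|\le\frac\mu2\|\eta\|$. There $A$ is coercive, so $V$ is isomorphic to a Hilbert space. Thus, in the setting of Theorem 2 with $B$ compact and $V$ not isomorphic to a Hilbert space, some admissible pair has no nonzero multiplier, whatever $A$ is.

**Remark 3** The assumption $\bar F\ne0$ cannot be dropped from Theorem 2. For $F\equiv0$, condition (C) fails on every nonzero subspace. Yet a local solution then satisfies $0\in\partial J(\bar x)+N_K(\bar y)\times N(\bar u;U_{ad})$, and $N_K(\bar y)\subset D^*N_K(\bar y,0)(0)$, so $(1,0)$ is a multiplier. We do not know whether (S) can be dropped from Theorem 2(b).
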